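# On-line Learning with Imperfect Monitoring: The Exact Rate of Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider repeated matrix games in which a player sees neither her reward nor the opponent's action, but only a random signal. Mannor and Shimkin showed that if the signal depends on the opponent alone, the pair (average reward, signal frequency) can be steered to the epigraph of the Partial Observation Bayes Envelope (POBE). We determine how fast this can be done, including the leading constant. Over games with an $L$-Lipschitz envelope, the minimax expected distance at time $t$ is $(1+o(1))\ln M/(2\sqrt t)$ as $M=\min\{L,\sqrt t\}\to\infty$. Over all games, of any size, it is $(1+o(1))\ln t/(4\sqrt t)$. One algorithm achieves these rates. It needs no tuning and solves one matrix game per round. For general signalling with a large number $A$ of actions, we show that the game-independent rate is $\Theta((A^2/t)^{1/3})$, with no logarithm.

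## 1 Introduction

In a repeated game with perfect monitoring, a player can do as well in the long run as if she had been told the frequencies of the opponent's actions beforehand [1]. If she only receives random signals, the appropriate target is the reward she could guarantee against all stationary opponents that generate the same signal laws. Rustichini [2] proved that this target is attainable. Mannor and Shimkin [3], who call it the POBE, gave an algorithm for signals that depend only on the opponent. They prove their main theorem by showing that $d_t\to0$, where $d_t$ is the distance from the pair (average reward, signal frequency) to the epigraph of the POBE.

To see what can be asked about the speed of convergence, consider an operator who treats batches of material by a standard process or by a new one. She never learns the yield, which is given in the following table.

| | Good batch ($b=1$) | Bad batch ($b=-1$) |
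|---|---|---|
| Standard process ($a=0$) | $1/2$ | $1/2$ |
| New process ($a=1$) | $1$ | $0$ |

After each batch a sensor reports its type, correctly with probability $(1+\kappa)/2$. For every $\kappa>0$ the POBE is the ordinary Bayes envelope, but little can be learned before time $\kappa^{-2}$. Hence the *regret*, the gap between the POBE and the average reward, has no rate of convergence valid for all games. This obstruction does not apply to $d_t$. The inequality $d_t\le\varepsilon$ implies that the operator has earned, up to $\varepsilon$, what she could guarantee against the stationary opponents whose signal law is within $\varepsilon$ of her observations. One may hope for such a statement at a given time however weak the sensor is.

Rates for a fixed game are well understood. The first ones were given in [4]. Perchet [5] obtained regret of order $t^{-1/2}$ when the opponent determines the signals, and $t^{-1/3}$ in general. Kwon and Perchet [6], improving on [7], obtained the same orders for approachability. These exponents are optimal in the worst case (see [8]), and Lattimore [9] characterized the exponent of each individual game. The constants in these results depend on the game, through Lipschitz constants or polyhedral decompositions. Some such dependence is unavoidable for the regret, already in the example above.

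In this paper we find the minimax behavior of $d_t$ (Theorems 1 and 2). For an $L$-Lipschitz envelope, the best worst-case constant in front of $t^{-1/2}$ is $(\frac12+o(1))\ln L$. With no assumption on the game, the exact rate is $\ln t/(4\sqrt t)$. With observed rewards the rate is $O(t^{-1/2})$, so the logarithm is the price of not seeing the reward. Our upper bound also gives almost sure attainment of the POBE, as in [3], and the regret order of [5, 6], with no dependence on the numbers of actions and signals. For general signalling we give game-independent bounds that match up to a universal factor (Theorem 3).

Several ingredients are borrowed. The use of both components of a saddle point comes from response-based approachability [10]. The separation of a vector bet into a direction and a stake is from [11], and potentials like the one that sets our stake appear in [12, 13]. Paying for noise by a self-normalized penalty is the idea of Zhang and Cutkosky [14], whose bounds hold up to logarithmic factors. We add the reduction of the POBE problem to betting with unobserved gains, a penalty and analysis that give the exact constant, and the lower bounds. The usual lower bound for unconstrained on-line learning [15] has only the square root of a logarithm.

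## 2 The Model

Players P1 and P2 have finite action sets $\mathcal A$ and $\mathcal B$, and $A=|\mathcal A|$. At time $t$ they simultaneously choose $a_t$ and $b_t$. P1 earns a random reward $r_t\in[0,1]$ with mean $r(a_t,b_t)$. She receives a signal $s_t$ from a finite set $\mathcal S$, with law $s(a_t,b_t)\in\Delta(\mathcal S)$. Both functions are extended bilinearly to mixed actions. P1 knows the game, but observes only her own actions and signals. P2 may observe the entire past.

Let $\hat r_t$ be the average reward up to time $t$. Let $q_t$ and $\pi_t$ be the empirical frequencies of P2's actions and of the signals. Put $r_{BE}(q)=\max_a r(a,q)$ and $H(q)=(s(a,q))_{a\in\mathcal A}$. The POBE is

$$r^*(q)=\max_{p\in\Delta(\mathcal A)}\ \min_{q':H(q')=H(q)}r(p,q')=\min_{q':H(q')=H(q)}r_{BE}(q'),\tag{1}$$

where the second equality is the minimax theorem.

**Definition 1.** *A strategy of P1* attains the POBE *if $\liminf_t(\hat r_t-r^*(q_t))\ge0$ almost surely against every strategy of P2.*

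Norms and distances are Euclidean, $e_s$ is the unit vector of the signal $s$, and $\operatorname{proj}$ is the projection onto the unit ball. We write $\mathbf E_t$ for expectation given $b_t$ and everything before time $t$. The letter $C$ denotes universal constants, which may change from line to line.

## 3 Signals that Depend on P2 Only

In this section $s(a,b)=s(b)$. Then $r^*(q)$ depends only on $\pi=s(q)$, and we write it as $r^*(\pi)$ on $\Pi=s(\Delta(\mathcal B))$. By (1), its epigraph is

$$\mathbf B=\{(r,s(q)):\ q\in\Delta(\mathcal B),\ r\ge r_{BE}(q)\}.$$

This is a convex polyhedron, so $r^*$ is convex and Lipschitz on $\Pi$. Let $L\ge1$ be a Lipschitz constant, and let

$$d_t=d\big((\hat r_t,\pi_t),\mathbf B\big).$$

The distance controls the regret.

**Proposition 1.** *We have $r^*(q_t)-\hat r_t\le2Ld_t+L\|\pi_t-s(q_t)\|$. The last norm has expectation at most $1/\sqrt t$ and tends to zero almost surely.*

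*Proof.* Let $(r,\pi)$ be the point of $\mathbf B$ closest to $(\hat r_t,\pi_t)$. Then
$$r^*(q_t)\le r+L\|\pi-s(q_t)\|\le\hat r_t+d_t+Ld_t+L\|\pi_t-s(q_t)\|.$$
Also, $t(\pi_t-s(q_t))$ is a martingale whose increments are bounded and have second moment at most 1. □

Both of our algorithms rest on the following fact.

**Proposition 2.** *Let $h:\mathcal B\to\mathbb R^n$ be extended linearly, and let $\lambda\in\mathbb R^n$. If $(p,\tilde q)$ is a saddle point of the matrix game $r(a,b)-\lambda\cdot h(b)$, then for every $b$*
$$r(p,b)\ge r_{BE}(\tilde q)+\lambda\cdot\big(h(b)-h(\tilde q)\big).$$
*In particular, $\lambda\cdot(h(b)-h(\tilde q))\le1$.*

*Proof.* The value of this game is at most $r(p,b)-\lambda\cdot h(b)$, and it equals $r_{BE}(\tilde q)-\lambda\cdot h(\tilde q)$. □

Section 3.1 recalls the case of an observed reward. Section 3.2 presents the algorithm, and Section 3.3 shows by an example that it is optimal.

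### 3.1 Observed reward

If P1 sees $r_t$, she can apply Blackwell's strategy [16] to the vector payoff $(r_t,e_{s_t})$, as in [3, Theorem 1]. This payoff has norm at most $\sqrt2$, so Blackwell's estimate gives $\mathbf E d_t\le C/\sqrt t$ in every game. This is the baseline for what follows.

### 3.2 Hidden reward

P1 maintains a *virtual opponent* $\tilde q_t$ and bets on the difference between its signal law and that of P2. The bet has a direction $u_t$ and a stake $m_t\ge0$. Since she cannot see her true gains, she deducts a fee $\nu_t$ from the apparent gain per unit stake. Define

$$\Phi_t(z)=\sqrt{t+1}\,\exp\Big(\frac{z_+^2}{36(t+1)}\Big),\qquad k_t=1+\frac12\ln\frac{V_t}{t+1},$$

where $V_t\ge t+1$ is computed below.

**Algorithm 1: Betting against a Virtual Opponent**

Start with $u_1=0$, $z_0=0$, $V_0=1$. At each time $t=1,2,\dots$:

1. Set $m_t=[\Phi_t(z_{t-1}+3)-\Phi_t(z_{t-1}-3)]/6$.
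2. Set $\beta_t=(\sqrt{k_{t-1}}+3)/(2\sqrt{V_{t-1}})$, $\ \nu_t=\min\{\sqrt2,\beta_tm_t\}$ and $\tilde m_t=\nu_t/\beta_t$.
3. Find a saddle point $(p_t,\tilde q_t)$ of the game $r(a,b)-m_tu_t\cdot s(b)$.
4. Play $a_t\sim p_t$ and observe $s_t$. Set $\hat y_t=e_{s_t}-s(\tilde q_t)$ and $g_t=u_t\cdot\hat y_t$.
5. Set $z_t=z_{t-1}+g_t-\nu_t$, $\ V_t=V_{t-1}+1+\tilde m_t^2$ and $u_{t+1}=\operatorname{proj}(u_t+\hat y_t/\sqrt t)$.

**Theorem 1.** *Algorithm 1 attains the POBE. Moreover, there is a universal constant $C$ such that for every game in which P2 determines the signals, every strategy of P2 and every $t$,*
$$\mathbf E d_t\le\frac{\frac12\ln M+C\sqrt{1+\ln M}}{\sqrt t},\qquad M=\min\{L,\sqrt t\}.$$
*In particular, $\mathbf E d_t\le\dfrac{\ln t}{4\sqrt t}+C\sqrt{\dfrac{1+\ln t}{t}}$ in all such games.*

*Proof.* See Appendix A.

To explain the algorithm, put $y_t=s(b_t)-s(\tilde q_t)$ and

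$$W_t=\sum_{\tau\le t}m_\tau u_\tau\cdot y_\tau,\qquad Z_t=\sum_{\tau\le t}\hat y_\tau,$$
$$\tilde\pi_t=\frac1t\sum_{\tau\le t}s(\tilde q_\tau),\qquad U_t=\sum_{\tau\le t}\big(r_\tau-r(p_\tau,b_\tau)\big).$$

The martingale $U_t$ satisfies $\mathbf E|U_t|\le\sqrt t/2$. Proposition 2 and the convexity of $r^*$ give

$$t\hat r_t\ge t\,r^*(\tilde\pi_t)+W_t-|U_t|,\qquad Z_t=t(\pi_t-\tilde\pi_t),\qquad W_t\le t.\tag{2}$$

The fees keep the unobserved wealth $W_t$ from becoming very negative. The stakes make it grow roughly like $\sqrt t\exp(2\|Z_t\|/\sqrt t)$. Since the wealth cannot exceed $t$, the virtual opponent must reproduce the observed signal frequencies to within about $\ln t/(4\sqrt t)$.

*Remark 1.* By Proposition 1, Algorithm 1 has $\mathbf E(r^*(q_t)-\hat r_t)_+\le CL(1+\ln L)/\sqrt t$. If $L$ has been computed and only the regret matters, the constant stake $m_t=L$ improves this to $7L/\sqrt t$. This is shown at the end of Appendix A.

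### 3.3 An Example

We return to the operator's game. Here $r(a,b)=(1+ab)/2$, and the signal is $\pm1$ with mean $\kappa b$. Write $x(\pi)=\pi(1)-\pi(-1)$. Then $\Pi=\{|x|\le\kappa\}$ and $r^*=\frac12+x_+/(2\kappa)$, whose Lipschitz constant is $1/(\sqrt2\kappa)$. On $\mathbf B$ we have both $r\ge\frac12$ and $x\le2\kappa(r-\frac12)$. Therefore

$$d_t\ge\big(\tfrac12-\hat r_t\big)_+,\qquad d_t\ge\frac{x(\pi_t)-2\kappa(\hat r_t-\frac12)}{\sqrt{2+4\kappa^2}}.\tag{3}$$

The second inequality forces the operator to adopt the new process when the reports are favorable. The first limits the speed at which she can do so, because the batches may have turned bad without her noticing. This conflict is the worst one possible.

**Theorem 2.** *For every $\eta\in(0,1/4]$ there is $M_0$ with the following property. Let $M\ge M_0$ and $\kappa=(\ln M)/M$, so that the envelope of the operator's game is $M$-Lipschitz. For every $T\ge M^2$ and every strategy of P1, some strategy of P2 that ignores the past play yields*
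$$\mathbf E d_T\ge(1-\eta)^5\,\frac{\ln M}{2\sqrt T}.$$

*Proof.* See Appendix B.

Let $\mathcal D_t(L)$ be the supremum of $\inf_{\mathrm{P1}}\sup_{\mathrm{P2}}\mathbf E d_t$ over the games of this section whose envelope is $L$-Lipschitz, where $1\le L\le\infty$. The two theorems give the exact rate.

**Corollary 1.** *As $\min\{L,\sqrt t\}\to\infty$,*
$$\mathcal D_t(L)=(1+o(1))\frac{\ln\min\{L,\sqrt t\}}{2\sqrt t}.$$
*In particular, $\mathcal D_t(\infty)=(1+o(1))\dfrac{\ln t}{4\sqrt t}$.*

*Remark 2.* The full logarithm requires a non-stationary opponent. Suppose P2 is known to play some fixed $q$, and let $\varepsilon_n=(1+\sqrt{\ln n})/\sqrt n$. At time $n+1$, let P1 play a maximin action against $\{q':\|s(q')-\pi_n\|\le\varepsilon_n\}$. By McDiarmid's inequality, this set contains $q$ with probability at least $1-1/n$. In that case $(r(p_{n+1},q),s(q))$ is within $2\varepsilon_n$ of $\mathbf B$. Averaging gives $\mathbf E d_t\le C\sqrt{(1+\ln t)/t}$.

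## 4 The General Case

When both players affect the signals, the POBE is a function of $H(q)\in\mathbb R^{\mathcal A\times\mathcal S}$. Its epigraph and the corresponding distance are

$$\mathbf B^+=\{(r,H(q)):\ q\in\Delta(\mathcal B),\ r\ge r_{BE}(q)\},\qquad d_t^+=d\big((\hat r_t,H(q_t)),\mathbf B^+\big).$$

Again $\mathbf B^+$ is a convex polyhedron, so $d_t^+\to0$ implies that the POBE is attained.

P1 must now explore. We make the exploration probability proportional to the stake. The variance of a bet then grows only linearly in the stake, and a constant fee suffices.

**Algorithm 2: General Signalling**

Play in stages of lengths $T=1,2,4,\dots$. In a stage of length $T$, let $\epsilon=(A^2/T)^{1/3}$ and $D=\epsilon T=A^2/\epsilon^2$. If $\epsilon>1/16$, play arbitrarily. Otherwise start with $u_1=0$ and $\alpha_1=1$, and for $t=1,\dots,T$:

1. Set $m_t=1/\alpha_t$ and $\gamma_t=\epsilon m_t$.
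2. Find a saddle point $(p_t,\tilde q_t)$ of the game $r(a,b)-m_tu_t\cdot H(b)$.
3. With probability $1-\gamma_t$, play $a_t\sim p_t$ and set $\hat y_t=0$. Otherwise play a uniform $a_t$, and let $\hat y_t$ equal $\frac{A}{\gamma_t}(e_{s_t}-s(a_t,\tilde q_t))$ in row $a_t$ and zero elsewhere.
4. Set $g_t=u_t\cdot\hat y_t$ and $u_{t+1}=\operatorname{proj}(u_t+\hat y_t/D)$.
5. Let $\alpha_{t+1}$ be the point of $[\epsilon,1]$ closest to $\alpha_t-(g_t-11\epsilon)/D$.

**Theorem 3.** *(i) In every game, Algorithm 2 attains the POBE, and $\mathbf E d_t^+\le100\,(A^2/t)^{1/3}$ for every $t$ and every strategy of P2.*

*(ii) There is a universal $A_0$ such that for every $A\ge A_0$ and $T\ge A^2$, some game with $A$ actions for P1 and two signals has $\inf_{\mathrm{P1}}\sup_{\mathrm{P2}}\mathbf E d_T^+\ge\frac1{50}(A^2/T)^{1/3}$.*

*Proof.* See Appendix C.

We do not know the leading constant in Theorem 3. It would also be interesting to identify which structural properties of a game, other than a small Lipschitz constant, remove the logarithm from Theorem 1.

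## A Proof of Theorem 1

Projected gradient ascent on the unit ball with steps $1/\sqrt\tau$ has regret at most $2\sqrt t+\frac12\sum_{\tau\le t}\|\hat y_\tau\|^2/\sqrt\tau$ [17]. Since $\|\hat y_\tau\|^2\le2$,

$$\|Z_t\|\le\sum_{\tau\le t}g_\tau+4\sqrt t=z_t+\sum_{\tau\le t}\nu_\tau+4\sqrt t.\tag{4}$$

Let $\xi_t=u_t\cdot(\hat y_t-y_t)=u_t\cdot(e_{s_t}-s(b_t))$. Given $b_t$ and the past, $\xi_t$ has mean zero and lies in an interval of length $\max_su_t(s)-\min_su_t(s)\le\sqrt2$. Thus $|\xi_t|\le\sqrt2$, and Hoeffding's lemma gives $\mathbf E_te^{\theta\xi_t}\le e^{\theta^2/4}$. The quantities $m_t$, $\tilde m_t$ and $\nu_t$ are determined before time $t$. Put $N_t=\sum_{\tau\le t}\tilde m_\tau\xi_\tau$.

We first bound the apparent wealth, net of fees.

**Lemma 1.** $\sum_{\tau\le t}m_\tau(g_\tau-\nu_\tau)\ge\Phi_t(z_t)-C\sqrt t$.

*Proof.* Let $n=\tau+1\ge2$ and $\zeta=(z_{\tau-1})_+/3$. Let $\bar\Phi$ be the average of the two values $\Phi_\tau(z_{\tau-1}\pm3)$. Since $|g_\tau-\nu_\tau|\le3$ and $\Phi_\tau$ is convex,
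$$\Phi_\tau(z_\tau)\le\bar\Phi+m_\tau(g_\tau-\nu_\tau).$$
Since $\Phi_\tau$ is nondecreasing,
$$\bar\Phi\le\sqrt n\,e^{(\zeta^2+1)/(4n)}\cosh\frac{\zeta}{2n}\le\Phi_{\tau-1}(z_{\tau-1})\exp\Big(\frac5{4n}-\frac{\zeta^2}{8n^2}\Big).$$
Here we used $\cosh x\le e^{x^2/2}$, $\frac1{n-1}\ge\frac1n+\frac1{n^2}$ and $\sqrt{n/(n-1)}\le e^{1/n}$.

If $\zeta^2\ge10n$, the last exponential is at most 1. Otherwise it is at most $1+2/n$, and $\Phi_{\tau-1}(z_{\tau-1})\le e^5\sqrt n$. In both cases $\bar\Phi\le\Phi_{\tau-1}(z_{\tau-1})+2e^5/\sqrt n$. Sum over $\tau$, noting that $\Phi_0(0)=1$. □

The next two lemmas show that the fees cover the noise.

**Lemma 2.** $\sum_{\tau\le t}\tilde m_\tau\nu_\tau\ge\sqrt{V_t}\,(\sqrt{k_t}+2)-7\sqrt t$.

*Proof.* For $v\ge n$, let $k(v,n)=1+\frac12\ln(v/n)$ and $F(v,n)=\sqrt v\,(\sqrt{k(v,n)}+2)$. The function $F$ decreases in $n$, and
$$\partial_vF(v,n)\le\beta(v,n):=\frac{\sqrt{k(v,n)}+3}{2\sqrt v}.$$
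Differentiation shows that $\beta(v,n)$ decreases in $v$. Hence $\beta_\tau=\beta(V_{\tau-1},\tau)\le2/\sqrt\tau$, and
$$F(V_\tau,\tau+1)-F(V_{\tau-1},\tau)\le\beta_\tau(1+\tilde m_\tau^2)\le\frac2{\sqrt\tau}+\tilde m_\tau\nu_\tau.$$
Sum over $\tau$, using $F(1,1)=3$. □

**Lemma 3.** *For every stopping time $\varsigma\le n$,*
$$\mathbf E\big(N_\varsigma-\sqrt{V_\varsigma}\,(\sqrt{k_\varsigma}+1)\big)_+\le C\sqrt n.$$

*Proof.* Let $\bar V=\max\{V_\varsigma,n+1\}$, $\bar k=k(\bar V,n+1)$ and $h=\sqrt{\bar V}(\sqrt{\bar k}+1)$. Then $h\le\sqrt{V_\varsigma}(\sqrt{k_\varsigma}+1)+2\sqrt{n+1}$, so it suffices to bound $\mathbf E(N_\varsigma-h)_+$. Since $\bar V\ge\sum_{\tau\le\varsigma}\tilde m_\tau^2$, optional stopping gives
$$\mathbf E\exp(\theta N_\varsigma-\theta^2\bar V/4)\le1\quad\text{for every fixed }\theta.$$

For an integer $j\ge1$, put $a=j^{1/4}$, $v=(n+1)e^{2(a^2-1)}$ and $\theta=2a/\sqrt v$. On the event $\{\sqrt j\le\bar k<\sqrt{j+1}\}$ we have
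$$v\le\bar V\le ve^{1/a^2}\le v(1+2/a^2).$$
On that event, therefore, $\theta h\ge2a(a+1)$ and $\theta^2\bar V/4\le a^2+2$. As $1/\theta\le\frac12\sqrt{n+1}\,e^{a^2-1}$, it follows there that
$$(N_\varsigma-h)_+\le\frac{e^{\theta(N_\varsigma-h)}}{\theta}\le\frac e2\sqrt{n+1}\;e^{-2a}\exp(\theta N_\varsigma-\theta^2\bar V/4).$$
Take expectations and sum over $j$. The series $\sum_je^{-2j^{1/4}}$ converges. □

The leading constant comes from the total fee.

**Lemma 4.** $\sum_{\tau\le t}\nu_\tau\le\sqrt{t+1}\,\big(\tfrac12k_t+C\sqrt{k_t}\big)$.

*Proof.* Let $\psi(k)=(\sqrt k+3)^2+8$, so that $1\le\psi'\le4$ on $[1,\infty)$. Write $\psi_\tau=\psi(k_\tau)$.

Fix $\tau$, and put $\ell=(\sqrt{k_{\tau-1}}+3)^2$, $x=\tilde m_\tau^2/V_{\tau-1}$ and $\delta=\ln(V_\tau/V_{\tau-1})$. Then $\ell x=4\nu_\tau^2\le8$ and $\delta\ge x/(1+x)$. So $4\nu_\tau^2\le\ell(1+x)\delta\le\psi_{\tau-1}\delta$, which gives
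$$\nu_\tau\le\frac{\delta\sqrt{\tau+1}}4+\frac{\psi_{\tau-1}}{4\sqrt{\tau+1}}.$$
Since $k_\tau=k_{\tau-1}+\frac\delta2-\frac12\ln(1+\frac1\tau)$, the bounds on $\psi'$ give $\psi_\tau-\psi_{\tau-1}\ge\frac\delta2-\frac2\tau$. Consequently
$$\frac{\psi_\tau\sqrt{\tau+1}-\psi_{\tau-1}\sqrt\tau}2\ge\frac{\sqrt{\tau+1}}2\Big(\frac\delta2-\frac2\tau\Big)+\frac{\psi_{\tau-1}}{4\sqrt{\tau+1}}\ge\nu_\tau-\frac{\sqrt{\tau+1}}\tau.$$
Sum over $\tau$ and use $\psi(k)\le k+23\sqrt k$. □

We now combine the lemmas. At each time either $m_\tau=\tilde m_\tau$, or $m_\tau>\tilde m_\tau$ and $\nu_\tau=\sqrt2\ge\xi_\tau$. In both cases $m_\tau(\nu_\tau-\xi_\tau)\ge\tilde m_\tau(\nu_\tau-\xi_\tau)$. By Lemmas 1 and 2,

$$W_t=\sum_{\tau\le t}m_\tau(g_\tau-\nu_\tau)+\sum_{\tau\le t}m_\tau(\nu_\tau-\xi_\tau)\ge\Phi_t(z_t)+\sqrt{V_t}-\Xi_t,$$

where $\Xi_t=C\sqrt t+(N_t-\sqrt{V_t}(\sqrt{k_t}+1))_+$. By Lemma 3, $\mathbf E\,\Xi_\varsigma\le C\sqrt n$ for every stopping time $\varsigma\le n$.

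Define $\Lambda_t>0$ by $\sqrt{t+1}\,e^{\Lambda_t}=\Phi_t(z_t)+\sqrt{V_t}$. Then $z_t\le6\sqrt{(t+1)\Lambda_t}$ and $k_t\le1+\Lambda_t$. With (4) and Lemma 4, we obtain

$$W_t\ge\sqrt{t+1}\,e^{\Lambda_t}-\Xi_t,\qquad\|Z_t\|\le\sqrt{t+1}\,\omega(\Lambda_t),\tag{5}$$

where $\omega(\Lambda)=\frac12\Lambda+C_0\sqrt{1+\Lambda}$ and $C_0$ is universal. From (2) and (5),

$$t\,d_t\le\|Z_t\|+\Xi_t+|U_t|,\qquad\Lambda_t\le\ln\sqrt t+\Xi_t/t.\tag{6}$$

*The bound in terms of $t$.* The function $\omega$ is increasing and concave. By (5), (6) and Jensen's inequality,

$$t\,\mathbf E d_t\le\sqrt{t+1}\;\omega(\ln\sqrt t+C)+C\sqrt t.\tag{7}$$

*The bound in terms of $L$.* Choose a universal $C_1\ge1$ with $\omega(\Lambda)\le C_1e^{\sqrt\Lambda}$ for all $\Lambda\ge0$. Let
$$\Lambda^*=\big(1+\sqrt{\ln(C_1L)}\big)^2\le\ln L+C\sqrt{1+\ln L}.$$
For $\Lambda\ge\Lambda^*$ we have $\Lambda-\sqrt\Lambda\ge\ln(C_1L)$, and hence $e^\Lambda\ge L\omega(\Lambda)$.

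Suppose $\Lambda_t\ge\Lambda^*$. Then (5) gives $W_t\ge L\|Z_t\|-\Xi_t$. Let $\pi'$ be the projection of $\pi_t$ onto $\Pi$. Since $\tilde\pi_t\in\Pi$, we have $\|\pi'-\tilde\pi_t\|\le\|Z_t\|/t$. So (2) gives $t\hat r_t\ge t\,r^*(\pi')-\Xi_t-|U_t|$. As $s(q_t)\in\Pi$, it follows that
$$t\,d_t\le\Xi_t+|U_t|+t\|\pi_t-s(q_t)\|.$$
If $\Lambda_t<\Lambda^*$, use (5) and (6) instead. Together the two cases give

$$t\,\mathbf E d_t\le\sqrt{t+1}\;\omega(\Lambda^*)+C\sqrt t.\tag{8}$$

The smaller of the bounds (7) and (8) is at most $\sqrt{t+1}\,(\frac12\ln M+C\sqrt{1+\ln M})$. Since $M\le\sqrt t$, replacing $\sqrt{t+1}$ by $\sqrt t$ only changes $C$. This proves the stated inequality.

*Attainment.* Stop when $\Xi_t$ first reaches $n^{3/4}$, or at time $n$. This shows that $\mathbf P(\max_{t\le n}\Xi_t\ge n^{3/4})\le Cn^{-1/4}$. By the Borel–Cantelli lemma along $n=2^i$, we get $\Xi_t/t\to0$ almost surely. Also $U_t/t\to0$ almost surely. Then (5) and (6) give $d_t\to0$, and Proposition 1 shows that the POBE is attained. □

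Finally we verify Remark 1. With $m_t=L$, the inequality in (4) gives $W_t\ge L\|Z_t\|-4L\sqrt t-L|\sum_{\tau\le t}\xi_\tau|$. By (2) and the Lipschitz property,
$$t\big(r^*(q_t)-\hat r_t\big)\le4L\sqrt t+L\Big|\sum_{\tau\le t}\xi_\tau\Big|+Lt\|\pi_t-s(q_t)\|+|U_t|.$$
The right side has expectation at most $7L\sqrt t$.

## B Proof of Theorem 2

Fix $\eta$. Below, $o(1)$ refers to $M\to\infty$, uniformly in $T\ge M^2$ and in the strategy of P1.

Given deterministic numbers $x_t\in[-\kappa,\kappa]$, P2 can draw the $b_t$ independently with means $x_t/\kappa$. The signals are then independent with means $x_t$. We use only such strategies. Put $K=\ln M$ and

$$\mu=\frac{(1-\eta)^3K}{\sqrt{2T}},\qquad k(t)=(1-\eta)K\sqrt{\eta+(1-\eta)t/T},\qquad\Gamma(t)=\frac TMe^{k(t)}.$$

On $[0,T]$ the function $k$ is increasing and concave, and

$$k\ge(1-\eta)\sqrt\eta\,K,\qquad k'\le\frac{K}{\sqrt\eta\,T},\qquad\frac{\mu^2}{k'}=(1-\eta)^3k.\tag{9}$$

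Also $\Gamma\ge M$ and $\Gamma(T)=TM^{-\eta}$.

Let $n_t=\sum_{\tau\le t}a_\tau$ count the uses of the new process. Let $\varsigma$ be the first $t\le T$ with $n_t\ge\Gamma(t)$, and $\varsigma=\infty$ if there is none. Let $\mathbf P_0$ be the law of the play when $x_t=\mu$ for all $t$.

**Case 1: $\mathbf P_0(\varsigma\le T)\le\eta$.** Then $\mathbf E_0n_T/T\le\eta+M^{-\eta}$. By the second inequality in (3), for large $M$,
$$\mathbf E_0d_T\ge\frac{\mu(1-\mathbf E_0n_T/T)}{\sqrt{2+4\kappa^2}}\ge\frac{(1-\eta)^2\mu}{\sqrt2}=(1-\eta)^5\frac K{2\sqrt T}.$$

**Case 2: $\mathbf P_0(\varsigma\le T)>\eta$.** Split $\{1,\dots,T\}$ into $J=\lceil K^2\rceil$ intervals, each of diameter at most $T/K^2$. For one of them, the event $E$ that $\varsigma$ lies in it has $\mathbf P_0(E)\ge\eta/J$. Let $t_0$ be the right endpoint of that interval, and set
$$k_0=k(t_0),\qquad\Gamma_0=\Gamma(t_0),\qquad c=k'(t_0),\qquad f_t=e^{-c(t_0-t)}.$$
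Let $\mathbf P_1$ be the law of the play when
$$x_t=\mu\Big(1-\frac{2f_t}{1-\eta}\Big)\ \text{ for }t\le t_0,\qquad x_t=0\ \text{ for }t>t_0.$$
This choice is admissible, because $|x_t|\le\mu(1+\eta)/(1-\eta)\le\kappa$. We show that on $E$ the operator loses heavily against this opponent, and that $E$ is not too unlikely.

**Lemma 5.** *For large $M$, on the event $E$ we have $\sum_{t\le T}a_tx_t/\kappa\le-\frac\eta4\sqrt T\,e^{k_0}$.*

*Proof.* For $t<\varsigma$, the concavity of $k$ gives $n_t<\Gamma(t)\le\Gamma_0f_t$. By (9), on $E$ we have $f_\varsigma=1-o(1)$ and $\Gamma(\varsigma)=(1-o(1))\Gamma_0$. Since $\Gamma(\varsigma)\le n_\varsigma\le\Gamma_0+1$, it follows that $n_\varsigma=(1+o(1))\Gamma_0$.

Sum by parts and use $f_t(f_{t+1}-f_t)\le\frac12(f_{t+1}^2-f_t^2)$:
$$\sum_{t\le\varsigma}a_tf_t=n_\varsigma f_\varsigma-\sum_{t<\varsigma}n_t(f_{t+1}-f_t)\ge\big(\tfrac12-o(1)\big)\Gamma_0.$$
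For $t>\varsigma$ we have $x_t\le0$. Therefore
$$\sum_{t\le T}a_tx_t\le\mu\Gamma_0\Big(1-\frac1{1-\eta}+o(1)\Big)\le-\eta\mu\Gamma_0.$$
Finally, $\mu\Gamma_0/\kappa=(1-\eta)^3\sqrt{T/2}\,e^{k_0}\ge\frac14\sqrt Te^{k_0}$. □

**Lemma 6.** *For large $M$, $\mathbf P_1(E)\ge\frac{\eta}{2J}e^{-(1-\eta/2)k_0}$.*

*Proof.* The event $E$ is determined by P1's actions and signals up to time $t_0$. The log-likelihood ratio of $\mathbf P_0$ to $\mathbf P_1$ on these data is
$$X=\sum_{t\le t_0}\ln\frac{1+\mu s_t}{1+x_ts_t}.$$
Under $\mathbf P_0$ its terms are independent. The $t$-th term has range at most $2|\mu-x_t|/(1-\kappa)$. Its mean is a binary relative entropy, which is at most $(\mu-x_t)^2/(2(1-\kappa^2))$. By (9),
$$\sum_{t\le t_0}(\mu-x_t)^2\le\frac{4\mu^2}{(1-\eta)^2(1-e^{-2c})}=(2+o(1))(1-\eta)k_0.$$
So for large $M$ we have $\mathbf E_0X\le(1-\frac34\eta)k_0$, and the squared ranges sum to at most $8k_0$. Hoeffding's inequality and the first bound in (9) give
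$$\mathbf P_0\big(X>(1-\eta/2)k_0\big)\le e^{-\eta^2k_0/64}\le\frac\eta{2J}.$$
The claim follows from $\mathbf P_1(E)=\mathbf E_0[1_Ee^{-X}]$. □

Under $\mathbf P_1$, the martingale $\sum_{t\le T}a_t(b_t-x_t/\kappa)$ has second moment at most $T$. The first inequality in (3) reads $2Td_T\ge(-\sum_{t\le T}a_tb_t)_+$. By Lemmas 5 and 6,

$$2\sqrt T\,\mathbf E_1d_T\ge\frac\eta4e^{k_0}\mathbf P_1(E)-1\ge\frac{\eta^2}{8J}e^{\eta k_0/2}-1.$$

By (9) the right side grows exponentially in $K$, so it exceeds $K$ for large $M$. This settles Case 2. □

## C Proof of Theorem 3

**Part (i).** Consider a stage of length $T$, and count time from its start. Let $F$ be the maximum over $n\le T$ of $n\,d_n^+$, where $d_n^+$ is computed from the first $n$ rounds of this stage alone. We claim that, conditionally on the earlier stages,

$$\mathbf EF\le34D.\tag{10}$$

If $\epsilon>1/16$ this is immediate, since $d_n^+\le1$ and $T\le16D$. Assume therefore that $\epsilon\le1/16$, so that $D\ge256$.

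Put $y_t=H(b_t)-H(\tilde q_t)$, $w_t=m_tu_t\cdot y_t$, $G_n=\sum_{t\le n}g_t$ and $Z_n=\sum_{t\le n}\hat y_t$. We have $\mathbf E_t\hat y_t=y_t$ and $\mathbf E_t\|\hat y_t\|^2\le2A^2/\gamma_t$. As $\gamma_t\ge\epsilon$, it follows that $\sum_{t\le T}\mathbf E\|\hat y_t\|^2\le2D^2$. The regret bound for gradient ascent from the origin with step $1/D$ gives

$$\|Z_n\|\le G_n+R,\qquad R=\frac D2+\frac1{2D}\sum_{t\le T}\|\hat y_t\|^2,\qquad\mathbf ER\le\frac{3D}2.\tag{11}$$

**Lemma 7.** *There is a random variable $\Xi\ge0$ with $\mathbf E\,\Xi\le D$ such that for all $n\le T$ and $m\in[1,1/\epsilon]$,*
$$\sum_{t\le n}(w_t-\gamma_t)\ge m(G_n-12D)-\Xi.$$

*Proof.* Let $x_t=(m_tg_t-11\gamma_t)/D$, so that $\alpha_{t+1}$ is $\alpha_t(1-x_t)$ clipped to $[\epsilon,1]$. We have $|m_tg_t|\le\sqrt{2D}$ and $\mathbf E_t(m_tg_t)^2\le2D\gamma_t$. Hence $|x_t|\le\frac12$ and $\mathbf E_tx_t^2\le5\gamma_t/D$. Therefore
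$$\mathbf E_t\frac1{1-x_t}\le1+\mathbf E_tx_t+2\mathbf E_tx_t^2\le e^{(w_t-\gamma_t)/D}.$$
So $Q_n=\prod_{t\le n}(1-x_t)^{-1}e^{-(w_t-\gamma_t)/D}$ is a positive supermartingale with $Q_0=1$. By the maximal inequality, $\Xi=D\max_{0\le n\le T}\ln Q_n$ has expectation at most $D$.

The function $\phi(\alpha)=m\alpha-1-\ln(m\alpha)$ is convex and nonnegative. It vanishes at $1/m\in[\epsilon,1]$, so clipping does not increase it. Thus
$$\phi(\alpha_{t+1})\le\phi(\alpha_t)-m(g_t-11\epsilon)/D-\ln(1-x_t).$$
Sum over $t\le n$, and use $\phi(1)\le m$ and $\epsilon n\le D$. □

Take $m=1/\epsilon$ in the lemma. Since $w_t\le1$ by Proposition 2, we get $G_n\le13D+\Xi$, and hence $\|Z_n\|\le13D+\Xi+R$.

Next take $m=1$. Since $G_n\ge-R$ by (11), we get $\sum_{t\le n}(w_t-\gamma_t)\ge-12D-\Xi-R$.

Proposition 2 also gives $\mathbf E_tr_t\ge r(p_t,b_t)-\gamma_t\ge r_{BE}(\tilde q_t)+w_t-\gamma_t$. The average of the points $(r_{BE}(\tilde q_t),H(\tilde q_t))$ lies in $\mathbf B^+$, so

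$$n\,d_n^+\le25D+2\Xi+2R+\Big\|\sum_{t\le n}(\hat y_t-y_t)\Big\|+\Big|\sum_{t\le n}(r_t-\mathbf E_tr_t)\Big|.$$

By Doob's inequality, the maxima over $n$ of the last two terms have expectations at most $2\sqrt2D$ and $\sqrt T\le D$. This proves (10).

Let $F_i$ be the value of $F$ in the stage of length $2^i$. In the original time scale, the convexity of $\mathbf B^+$ gives $t\,d_t^+\le\sum_{2^i\le t}F_i$. By (10),
$$\mathbf E d_t^+\le\frac{34}{1-2^{-2/3}}\Big(\frac{A^2}t\Big)^{1/3}\le100\Big(\frac{A^2}t\Big)^{1/3}.$$
Moreover $\sum_i2^{-i}\mathbf EF_i<\infty$. So almost surely $2^{-i}F_i\to0$, and hence $d_t^+\to0$.

**Part (ii).** Let $n=A-2$ be large, and put $\epsilon=\frac14(n^2/T)^{1/3}$ and $\delta=\epsilon/\sqrt n$.

A greedy choice and Hoeffding's inequality give a set $\mathcal C\subset\{\pm1\}^n$ with $|\mathcal C|\ge e^{n/8}$ and $v\cdot v'\le n/2$ for distinct $v,v'\in\mathcal C$. By Sauer's lemma, half-spaces cut out at most $(2^n+1)^{n+1}\le e^{n^2}$ subsets of $\mathcal C$. Let $\ell=64n^2$. Choose labels $\chi:\mathcal C\to\{\pm1\}$ such that

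$$\Big|\sum_{v\in Y}\chi(v)\Big|\le\frac{|Y|}4\quad\text{for every such subset $Y$ with }|Y|\ge\ell.\tag{12}$$

Such labels exist, since random ones fail with probability at most $2e^{n^2}e^{-\ell/32}<1$.

P2's actions are the vectors $v\in\mathcal C$. P1 has $n$ *probes* and two *guesses*. Probe $a$ pays 0 and returns a $\pm1$ signal with mean $\delta v_a$. The guesses are $\pm1$, and both return the signal $1$. A guess pays $\frac12+\epsilon$ if it equals $\chi(v)$, and $\frac12$ otherwise. P2 draws $v$ uniformly and repeats it forever.

Let $(r,H(q))\in\mathbf B^+$. Then $r\ge\frac12+\epsilon q(v)$. Taking the inner product with $v/\sqrt n$ shows that
$$\|H(q)-H(v)\|=\frac\delta{\sqrt2}\Big\|v-\sum_{v'}q(v')v'\Big\|\ge\frac{\epsilon(1-q(v))}{\sqrt8}.$$
So $\frac12+\epsilon-r\le\sqrt8\,\|H(q)-H(v)\|$. By the Cauchy–Schwarz inequality,

$$3d_T^+\ge\tfrac12+\epsilon-\hat r_T.\tag{13}$$

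If the expected number of probes is at least $\epsilon T$, the right side of (13) has expectation at least $\epsilon/2$.

Suppose it is smaller. The signal of a probe has relative entropy at most $\delta^2$ from a fair coin. So at any time up to $T$, the mutual information between $v$ and P1's observations is at most $\epsilon T\delta^2=n/64$. By Fano's inequality for lists, any list of at most $\ell$ vectors computed from these observations contains $v$ with probability at most
$$\frac{n/64+\ln2}{n/8-\ln\ell}\le\frac14.$$

The posterior of $v$ is proportional to $\prod(1+\delta s_\tau v_{a_\tau})$, the product being over past probes. It is therefore proportional to $e^{\theta\cdot v}$ for some vector $\theta$. Hence it is a mixture of the uniform laws on its upper level sets, which are nested and are cut out by half-spaces. The total mixture weight of the level sets with fewer than $\ell$ elements is at most the posterior probability of the largest of them. By the list bound, this has expectation at most $\frac14$. The other level sets satisfy (12). Thus
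$$\mathbf E\,\big|\mathbf E[\chi(v)\mid\text{observations}]\big|\le\tfrac12.$$

In each round, then, P1 plays the correct guess with probability at most $\frac34$, and any other action pays at most $\frac12$. So the right side of (13) has expectation at least $\epsilon/4$.

In both cases $\mathbf E d_T^+\ge\epsilon/12$, which is at least $\frac1{50}(A^2/T)^{1/3}$ for large $A$. □
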